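# Minimax Regret in Adversarial Kernel Bandits for Every Stationary Kernel on a Compact Abelian Group

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine the minimax regret of adversarial kernel bandits against adaptive adversaries, up to powers of $\log T$, for every continuous stationary kernel on a compact abelian group. This covers tori and Boolean cubes of any dimension. The rate is
$$\inf_{\Lambda}\big\{\sqrt T\,W(\Lambda)+T\sqrt{\tau(\Lambda)}\big\},$$
where $\Lambda$ is a finite set of frequencies, $W(\Lambda)$ is the expected maximum of a Gaussian Fourier series on $\Lambda$, and $\tau(\Lambda)$ is the spectral mass outside $\Lambda$. The formula shows, kernel by kernel, how far the effective-dimension bound of Zhang et al. (2026) can be improved. That bound is polynomially loose for natural additive kernels. No formula in the eigenvalues alone can replace it, because kernels on the circle with identical eigenvalues realize a whole interval of regret exponents. Our main tool is an adversary that stays in the RKHS unit ball while keeping an adaptive learner's information rate at that of a non-adaptive one.

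## 1 Introduction

In an adversarial kernel bandit, each round's loss lies in the unit ball of a reproducing kernel Hilbert space (RKHS), and the learner sees only its value at the chosen action. For a finite action set $\mathcal X$, Zhang et al. (2026, Theorem 1) obtain regret of order
$$\sqrt{T\,d_*(\lambda)\log|\mathcal X|}+T\sqrt{\lambda\,d_*(\lambda)},\tag{1}$$
where $d_*(\lambda)$ is the effective dimension at regularization $\lambda\in(0,1]$. Iwazaki (2026) independently proves a corresponding bound on the pseudo-regret against adaptive adversaries, and Zhang et al. note that either analysis transfers to the other model. Infinite action sets are handled by passing to a net.

These bounds are nearly optimal for Matérn and squared exponential kernels in fixed dimension, where $\log|\mathcal X|=O(\log T)$. With many input variables, or with a rough kernel, $\log|\mathcal X|$ can be a power of $T$. Zhang et al. (Appendix B.1) identify this as the main obstacle to comparing (1) with the lower bound of Chatterji et al. (2019). The only general lower bound we know of is for the stochastic problem and has order $\sqrt{Td_*(1/T)}$ up to logarithms (Ma and Scarlett, 2026). It does not detect the factor $\log|\mathcal X|$. We therefore ask:

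> *For a given kernel, how much of the product $d_*(\lambda)\log|\mathcal X|$ must a learner pay?*

**Contributions.** We answer this question for all continuous stationary kernels on compact abelian groups.

- Theorem 1 gives upper and lower bounds that match up to powers of $\log T$, at every horizon. It assumes neither smoothness nor eigenvalue decay. Its constants depend on the kernel and the group only through the largest eigenvalue.
- For interactions of bounded order on the Boolean cube, the rate is an explicit function of the weighted interaction hypergraph (Corollary 1).
- For additive kernels, the rate can be polynomially far from both earlier quantities. In one example the regret is $\widetilde\Theta(T^{11/14})$, whereas $\sqrt{Td_*(1/T)}\asymp T^{3/4}$ and (1) gives at best $T^{13/16}$ (Corollary 2).
- Kernels with the same eigenvalues, of order $j^{-\beta}$, attain every regret exponent from $\frac{\beta+1}{2\beta}$ to $\frac{\beta+3}{2\beta+2}$ (Corollary 3).

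The upper bound and all of Corollary 2 also hold in the oblivious model of Zhang et al. The general lower bound is for Iwazaki's model, and Appendix B shows that it cannot be extended to oblivious adversaries. We make no claim of computational efficiency.

## 2 Related Works

**Stochastic kernel bandits.** Scarlett et al. (2017) proved lower bounds for Matérn and squared exponential kernels. Ma and Scarlett (2026) proved an $\Omega(\sqrt{T\gamma_T/\log T})$ bound for non-constant continuous kernels on compact Euclidean domains, where $\gamma_T$ is the maximum information gain. Our Lemma 3 is a stationary version of their construction, combined with Assouad's method. The exponent $\frac{\beta+3}{2\beta+2}$ appears in the upper bound of Whitehouse et al. (2023) for GP-UCB.

**Adversarial kernel bandits.** Besides the upper bounds above, lower bounds are known for one infinite-dimensional linear kernel (Chatterji et al., 2019) and for Matérn and squared exponential kernels (Iwazaki, 2026). We follow Shamir (2015) and Iwazaki in placing truncated Gaussian noise inside the loss.

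**Gaussian width in linear bandits.** Gaussian widths replace union bounds in the stochastic regret bounds of Wagenmaker et al. (2021). Maiti et al. (2026) show that a Gaussian width governs non-adaptive best-arm identification, that it can be much smaller than $\sqrt{d\log|\mathcal X|}$ in dimension $d$, and that adaptive sampling can beat it polynomially. Our lower bound has to remove this advantage of adaptivity while respecting the RKHS constraint.

**Techniques.** Our learner uses exploration by optimization (Lattimore and György, 2021) in the form of Foster et al. (2022). We apply it with a chained, regularized version of the information ratio of Russo and Van Roy (2016); see Gouverneur et al. (2024) for an earlier chained analysis. The links between dissociated sets and random Fourier series are classical (Rudin, 1960; Pisier, 1983; Bourgain, 1990). Our adversary uses the innovations idea from filtering (Kailath, 1968) and a matrix-entropy version of the conditioning argument in correlation rounding (Raghavendra and Tan, 2012).

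## 3 Problem Setup

**Kernels and RKHS.** Let $\mathcal X$ be a compact metrizable abelian group. Examples are $\{\pm1\}^N$ and finite or countable powers of $\mathbb T=\mathbb R/\mathbb Z$. The characters of $\mathcal X$ are its continuous homomorphisms into the complex unit circle. They are orthonormal under the Haar probability measure.

By Bochner's theorem, a real continuous stationary kernel has the form
$$\mathcal K(x,y)=\sum_\chi\mu_\chi\,\chi(x)\overline{\chi(y)},\qquad \mu_\chi=\mu_{\bar\chi}\ge0 .$$
Write $\mu_*=\max_\chi\mu_\chi$ and $\mu(A)=\sum_{\chi\in A}\mu_\chi$. Let $\mathcal H$ be the real RKHS and $\Phi(x)=\mathcal K(\cdot,x)$.

For a finite set $S$ of characters closed under conjugation, let $\mathcal H_S$ consist of the functions in $\mathcal H$ with Fourier support in $S$. Then $\dim\mathcal H_S\le|S|$. The Fourier description of $\mathcal H$ gives
$$\Big\|\operatorname{Re}\sum_\chi c_\chi\chi\Big\|_{\mathcal H}^2\le\sum_\chi\frac{|c_\chi|^2}{\mu_\chi},\qquad \operatorname{dist}^2\big(\Phi(x)-\Phi(y),\mathcal H_S\big)=\sum_{\chi\notin S}\mu_\chi|\chi(x)-\chi(y)|^2.\tag{2}$$

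With $\Sigma(p)=\mathbb E_{x\sim p}\Phi(x)\Phi(x)^\top$, the effective dimension is $d_*(\lambda)=\max_p\operatorname{Tr}\,\Sigma(p)(\Sigma(p)+\lambda I)^{-1}$. The objective is concave and translation invariant, so Haar measure maximizes it and $d_*(\lambda)=\sum_\chi\mu_\chi/(\mu_\chi+\lambda)$.

**Learning protocol.** In round $t$ the adversary chooses $\ell_t\in\mathcal H$ using the earlier actions and private randomness. Simultaneously the learner chooses $x_t\in\mathcal X$. It then observes $y_t=\ell_t(x_t)$. Define the minimax regret and pseudo-regret by
$$\mathcal R_T=\inf\sup\,\mathbb E\max_{x}\sum_{t=1}^T\big(\ell_t(x_t)-\ell_t(x)\big),\qquad \overline{\mathcal R}_T=\inf\sup\,\max_x\mathbb E\sum_{t=1}^T\big(\ell_t(x_t)-\ell_t(x)\big),$$
with the infimum over learners and the supremum over adversaries. Let $\mathcal R_T^{\rm obl}$ be the minimax regret over fixed loss sequences. Then $\mathcal R_T^{\rm obl}\le\overline{\mathcal R}_T\le\mathcal R_T$.

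**Assumption 1.** We have $0<\mathcal K(x,x)\le1$, and $\|\ell_t\|_{\mathcal H}\le1$ in every round.

Throughout, $T\ge2$. The letters $c,C$ denote positive constants that may change from line to line. They are universal, except in Corollaries 2 and 3 and their proofs, where they may depend on the decay exponents.

## 4 An Adversary with a Hidden Key

### 4.1 The Adaptivity and Norm Obstacles

A finite set $B$ of characters is *dissociated* if $\prod_{\chi\in B}\chi^{e_\chi}\ne1$ for every nonzero $e\in\{-1,0,1\}^B$. For an integer $n\ge1$, an *$n$-stack* is a nonempty finite disjoint union of dissociated sets, each of size at least $n$.

Fix an $n$-stack $A$ of size $d$ with $\mu_\chi\ge\mu>0$ on $A$. Define the unit vectors
$$u(x)=d^{-1/2}(\chi(x))_{\chi\in A}\in\mathbb C^d\cong\mathbb R^{2d}.$$

The rest of this subsection is informal. Draw a Haar-distributed target $z$ and use the loss $-\varepsilon\langle u(z),u(\cdot)\rangle$ plus noise. The learner needs about $n$ nats of information to find an action correlated with $z$, and an uninformed query supplies about $\varepsilon^2/d$ nats. If this rate persisted, we could take $\varepsilon\approx\sqrt{nd/T}$ and force regret $\sqrt{Tnd}$.

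The rate need not persist. A few nats may reveal a small subspace containing $u(z)$, and queries in that subspace are far more informative. Spreading the signal over independent Gaussian coefficients removes such subspaces. For the same gain, however, it multiplies the RKHS norm by about $\sqrt{d/n}$, which can be a power of $T$.

### 4.2 Our Adversary

We collect the cheaply learnable structure of the target in a random *key*, and hide the key from the learner. Set
$$\delta=\frac1{100},\quad \sigma^2=\frac{\mu_*}{8\log(100T)},\quad h=\frac{\delta^3n}{\log(6d)},\quad \varepsilon=\delta\sigma\min\Big\{\sqrt{\mu d},\sqrt{\frac{dh}T}\Big\},\quad\kappa=\frac{\varepsilon^2}{\sigma^2}.$$
The construction is used when $h\ge1$. Let $z$ be Haar distributed and write $u=u(z)$.

**The key.** For a random variable $Y$ jointly distributed with $z$, with values in a standard Borel space, put $M_Y=\mathbb E[uu^\top\mid Y]$. This matrix has trace one, so its von Neumann entropy $S(M_Y)=-\operatorname{Tr}M_Y\log M_Y$ lies in $[0,\log 2d]$. The key is any $Y$ for which
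$$\mathbb E\,S(M_Y)+\frac{\delta^2}{h}\,I(z;Y)\tag{3}$$
is within $\delta^2$ of its infimum. Here $I(\cdot\,;\cdot)$ is mutual information.

Let $\Pi_Y$ project onto the eigenspaces of $M_Y$ with eigenvalue at most $1/h$, and set
$$v_Y(x)=u(x)^\top\Pi_YM_Y\Pi_Y\,u(x).$$

**The losses.** Write $H_t=(x_r,y_r)_{r\le t}$ and $\mathbb E_t=\mathbb E[\,\cdot\mid Y,H_{t-1}]$. We describe the adversary with Gaussian observation noise. Lemma 5 moves this noise inside the RKHS ball.

> **Algorithm 1: Keyed adversary.** Draw $(z,Y)$. For $t=1,\dots,T$:
>
> 1. Compute $M_t=\mathbb E_t[uu^\top]$.
> 2. Let $a_t$ be the Euclidean projection of $M_Y^{1/2}(M_t^{1/2})^{+}u$ onto the unit ball, where $+$ denotes the pseudoinverse.
> 3. Set $\theta_t=\Pi_Y(a_t-\mathbb E_ta_t)$ and $s_t=\mathbf 1\{\kappa\sum_{r<t}v_Y(x_r)\le h\}$.
> 4. Use $f_t=-\varepsilon s_t\langle\theta_t,u(\cdot)\rangle$. The learner observes $y_t=f_t(x_t)+N(0,\sigma^2)$.

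The conditional expectations are defined recursively by Bayes' rule. They involve only the Gaussian likelihoods and do not depend on the learner's strategy.

Step 2 undoes the change in second moments caused by the learner's observations. Near-minimality in (3) ensures that this correction is small. The centering in Step 3 makes the observations almost independent of the key, so the learner cannot find the actions at which $v_Y$ is large.

### 4.3 Regret Guarantees

For a finite set $\Lambda$ of nontrivial characters, possibly empty, define
$$W(\Lambda)=\mathbb E\max_{x\in\mathcal X}\operatorname{Re}\sum_{\chi\in\Lambda}g_\chi\chi(x),\qquad \tau(\Lambda)=\sum_{\chi\notin\Lambda,\ \chi\ne1}\mu_\chi .$$
The real and imaginary parts of the $g_\chi$ are independent standard normals. The function $W$ is increasing, by Jensen's inequality, and subadditive.

**Theorem 1.** *Let $\mathcal K$ be a continuous stationary kernel on a compact metrizable abelian group, and let*
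$$\Gamma_T=\inf_\Lambda\big\{\sqrt T\,W(\Lambda)+T\sqrt{\tau(\Lambda)}\big\}.$$
*Under Assumption 1, for every $T\ge2$,*
$$\frac{c\sqrt{\mu_*}}{(\log T)^{7/2}}\,\Gamma_T\ \le\ \overline{\mathcal R}_T\ \le\ \mathcal R_T\ \le\ C(\log T)^{3/2}\,\Gamma_T .$$

To compare with (1), take $\Lambda=\{\chi\ne1:\mu_\chi>\lambda\}$. Then $|\Lambda|\le2d_*(\lambda)$ and $\tau(\Lambda)\le2\lambda d_*(\lambda)$. The union bound $W(\Lambda)\le\sqrt{2|\Lambda|\log|\mathcal X|}$ shows that $\Gamma_T$ is at most a constant times (1).

The following corollaries are proved in Appendix A.5. In them, $c_0$ normalizes $\mathcal K(x,x)$ to one.

**Corollary 1 (Bounded-order interactions).** *Let $\mathcal X=\{\pm1\}^N$ and $\mathcal K(x,y)=\sum_{|S|\le q}\mu_S\prod_{v\in S}x_vy_v$. For a family $\Lambda$ of nonempty sets of size at most $q$, let $\deg_\Lambda(v)$ count its members containing $v$. Then $\Gamma_T$ is within a factor $Cq$ of*
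$$\min_\Lambda\Big\{\sqrt T\sum_{v=1}^N\sqrt{\deg_\Lambda(v)}+T\sqrt{\tau(\Lambda)}\Big\}.$$

The next kernel is a sum of periodic Matérn-type kernels over coordinates of decreasing importance.

**Corollary 2 (Additive kernels).** *Let $1<\beta<a$, $p=\frac2{\beta-1}$ and $s=\frac2{a-1}$. On $\mathbb T^{\mathbb N}$, let*
$$\mathcal K(x,y)=c_0\sum_{i,j\ge1}i^{-a}j^{-\beta}\cos2\pi j(x_i-y_i).$$
*Then $\mathcal R_T^{\rm obl}$, $\overline{\mathcal R}_T$ and $\mathcal R_T$ are all $\widetilde\Theta\big(T^{1-1/(2+\max\{p,2s\})}\big)$. In comparison:*

- *$\sqrt{Td_*(1/T)}=\Theta(T^{1-1/(2+p)})$.*
- *For all $\lambda,\epsilon\in(0,1]$, the bound (1), with $|\mathcal X|$ replaced by the size of an $\epsilon$-net of $\Phi(\mathcal X)$ and the discretization error $\epsilon T$ added, is $\Omega(T^{1-1/(2+p+s)})$.*

The example in the introduction is $\beta=2$, $a=5/2$.

**Corollary 3 (Eigenvalues do not determine regret).** *Let $\beta>1$ and $\alpha\in\big[\frac{\beta+1}{2\beta},\frac{\beta+3}{2\beta+2}\big]$. There are distinct positive integers $\omega_j$ such that*
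$$\mathcal K(x,y)=c_0\sum_{j\ge1}j^{-\beta}\cos2\pi\omega_j(x-y)$$
*on $\mathbb T$ has $\overline{\mathcal R}_T,\mathcal R_T=\widetilde\Theta(T^\alpha)$. All these kernels have the same function $d_*$. They also have uniform polynomial decay in the sense of Zhang et al. (Definition 1): the $j$th eigenvalue of $\Sigma(p)$ is at most $Cj^{-\beta}$ for every distribution $p$.*

## 5 Regret Analysis

We deduce Theorem 1 from four lemmas, proved in Appendix A. Call an $n$-stack an *$n$-layer* if it has no dissociated subset of size $2n$.

**Lemma 1 (Layers).** *Every nonempty finite set $\Lambda$ of nontrivial characters is a disjoint union $\Lambda_0\cup\dots\cup\Lambda_J$, where $J=\lfloor\log_2|\Lambda|\rfloor$ and each $\Lambda_i$ is empty or a $2^i$-layer. Moreover, let $|A|=d$.*

*(a) If $A$ is an $n$-stack and $z$ is Haar distributed, then for all $v\in\mathbb R^{2d}$,*
$$\mathbb E\langle v,u(z)\rangle^2\le\|v\|^2/d,\qquad \mathbb E\,e^{\langle v,u(z)\rangle}\le e^{\|v\|^2/(2n)}.$$

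*(b) If $A$ is an $n$-layer and $\epsilon\in(0,1]$, then $\mathcal X$ has a partition into at most $(14n/\epsilon)^{2n}$ cells, on each of which every $\chi\in A$ varies by at most $\epsilon$.*

*(c) If $A$ is an $n$-layer, then $c\sqrt{nd}\le W(A)\le C\sqrt{nd\log(2d)}$.*

**Lemma 2 (Chained learner).** *Consider any kernel satisfying Assumption 1. Let $\mathcal P_{-1}=\{\mathcal X\},\mathcal P_0,\dots,\mathcal P_J$ be successively finer finite partitions with $\log|\mathcal P_i|\le L_i$. Let $V_0,\dots,V_J\subseteq\mathcal H$ be subspaces with $\dim V_i\le r_i$, and put $V_{J+1}=\{0\}$. Let $L_i,r_i,\rho>0$. Suppose that, for $0\le i\le J+1$,*
$$\operatorname{dist}\big(\Phi(x)-\Phi(x'),V_i\big)\le\rho\quad\text{whenever }x,x'\text{ share a cell of }\mathcal P_{i-1}.$$
*Then*
$$\mathcal R_T\le5\sum_{i=0}^J\sqrt{Tr_iL_i}+\big(2+\sqrt{2J+2}\big)\rho T .$$

**Lemma 3 (Fixed mean loss).** *Let $A_1,\dots,A_k$ be disjoint finite sets of nontrivial characters with positive eigenvalues. Suppose that the vectors $(\chi(z))_{\chi\in A_j}$, $j\le k$, are independent for Haar-distributed $z$. Let coefficients $c_\chi\ge0$ on their union satisfy*
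$$\sum_\chi c_\chi^2/\mu_\chi\le\tfrac14,\qquad T\sum_{\chi\in A_j}c_\chi^2\le\sigma^2/16\quad\text{for every }j.$$
*Then $\mathcal R_T^{\rm obl}\ge\frac T2\sum_\chi c_\chi$.*

**Lemma 4 (Keyed adversary).** *If $A$ is an $n$-stack of size $d$ with $\mu_\chi\ge\mu>0$ on $A$, then*
$$\overline{\mathcal R}_T\ge c\,\sigma\min\Big\{T\sqrt{\mu d},\ \sqrt{Tnd/\log(6d)}\Big\}.$$

### 5.1 Proof of Theorem 1

**Upper bound.** The empty set gives $\Gamma_T\le T$. Lemma 1(c) gives $W(\Lambda)\ge c$ for every nonempty $\Lambda$. Thus $\Gamma_T=0$ only for a constant kernel, where the regret is zero.

Otherwise choose $\Lambda$ with $\sqrt TW+T\sqrt\tau\le2\Gamma_T$, where $W=W(\Lambda)$ and $\tau=\tau(\Lambda)$. If $\Lambda$ is empty, (2) shows that every learner has regret at most $2T\sqrt\tau$.

Suppose $\Lambda$ is nonempty, and split it into layers. Monotonicity of $W$ and Lemma 1(c) give
$$|\Lambda_i|\le CW^22^{-i}.$$
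Since $W\le2\sqrt T$, we have $|\Lambda|\le CT$ and $J+1\le C\log T$.

Let $\mathcal P_i$ be the common refinement of the partitions from Lemma 1(b) for $\Lambda_0,\dots,\Lambda_i$, with $\epsilon=1/T$. Let $V_i=\mathcal H_{S_i}$, where $S_i$ consists of $\bigcup_{j\ge i}\Lambda_j$ and its conjugates. We may take
$$L_i=C2^i\log T,\qquad r_i=CW^22^{-i}.$$

A nontrivial character outside $S_i$ either lies outside $\Lambda$ or varies by at most $1/T$ on each cell of $\mathcal P_{i-1}$. By (2), Lemma 2 applies with $\rho=1/T+2\sqrt\tau$. It gives
$$\mathcal R_T\le C(\log T)^{3/2}\sqrt T\,W+C\sqrt{\log T}\,(1+T\sqrt\tau)\le C(\log T)^{3/2}\,\Gamma_T .$$

**Lower bound.** Let $A_\infty=\{\chi\ne1:0<\mu_\chi\le1/T\}$. For a nonempty finite $A\subseteq A_\infty$, apply Lemma 3 with $k=1$ and $c_\chi=\sigma\mu_\chi/(4\sqrt{\mu(A)})$. Taking the supremum over $A$ gives
$$T\sqrt{\mu(A_\infty)}\le8\overline{\mathcal R}_T/\sigma.\tag{4}$$

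Fewer than $T$ nontrivial characters have $\mu_\chi>1/T$. Group them into $O(\log T)$ classes within which the eigenvalues differ by a factor of at most two. Split each class into layers, obtaining $O(\log^2T)$ layers in all. For each layer $A$, Lemmas 4 and 1(c) give
$$\min\big\{T\sqrt{\mu(A)},\ \sqrt T\,W(A)\big\}\le C(\log T)\,\overline{\mathcal R}_T/\sigma.\tag{5}$$

Let $\Lambda$ be the union of the layers for which the second term attains the minimum. Subadditivity of $W$ and of the square root, together with (4) and (5), yields
$$\Gamma_T\le\sqrt T\,W(\Lambda)+T\sqrt{\tau(\Lambda)}\le C(\log T)^3\,\overline{\mathcal R}_T/\sigma.$$
Substituting the value of $\sigma$ completes the proof. ∎

## 6 Conclusion

For stationary kernels on compact abelian groups, regret against adaptive adversaries is set by a trade-off between the Gaussian width of the frequencies kept and the spectral mass of those discarded. The effective dimension counts the kept frequencies but ignores their additive relations, which can change the exponent. Open directions include closing the logarithmic gap, finding an efficient learner, and treating non-stationary kernels. The exact rate against oblivious adversaries also remains open, and by Appendix B it requires a different formula.

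## Appendix A Omitted Details from Section 5

### A.1 Proof of Lemma 1 (Layers)

Repeatedly remove from $\Lambda$ a dissociated subset of maximum size. This exhausts $\Lambda$, because every nontrivial singleton is dissociated. Let $\Lambda_i$ be the union of the removed sets with size in $[2^i,2^{i+1})$. Just before the first of these was removed, the remaining set contained $\Lambda_i$ and had no dissociated subset of size $2^{i+1}$. Hence $\Lambda_i$ is empty or a $2^i$-layer.

**(a)** The second-moment bound follows from orthonormality. The second bound rests on Rudin's inequality, whose proof we recall. For dissociated $B$, apply $e^{tr}\le\cosh t+r\sinh t$, valid for $|r|\le1$, to each factor below:
$$\mathbb E\prod_{\chi\in B}e^{\operatorname{Re}(c_\chi\chi(z))}\le\prod_{\chi\in B}\cosh|c_\chi|\le\exp\Big(\tfrac12\sum_{\chi\in B}|c_\chi|^2\Big).$$
Every other term in the expanded product has mean zero, by dissociativity.

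Write $A=B_1\cup\dots\cup B_k$ with $k\le d/n$, and let $v^{(l)}$ be the part of $v$ on $B_l$. Hölder's inequality gives
$$\mathbb E\,e^{\langle v,u(z)\rangle}\le\prod_l\big(\mathbb E\,e^{k\langle v^{(l)},u(z)\rangle}\big)^{1/k}\le e^{k\|v\|^2/(2d)}\le e^{\|v\|^2/(2n)}.$$

**(b)** Take a maximal dissociated $B\subseteq A$, so that $|B|<2n$. By maximality, every member of $A$ is a product of members of $B$ with exponents in $\{-1,0,1\}$. Cut the unit circle into $\lceil4\pi n/\epsilon\rceil\le14n/\epsilon$ equal arcs. Classify $x$ by the arcs containing $\psi(x)$, for $\psi\in B$. On each cell, every $\psi\in B$ varies by at most $\epsilon/(2n)$, which proves the claim.

**(c)** We have $W(A)=\sqrt d\,\mathbb E\max_x\langle g,u(x)\rangle$ for a standard Gaussian $g\in\mathbb R^{2d}$. Part (b) with $\epsilon=1/d$ bounds this expectation by $\sqrt{4n\log(14nd)}+\sqrt{2/d}$. Since $n\le d$, the upper bound follows.

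For a unit vector $v$, part (a) gives $\mathbb P(\langle v,u(z)\rangle\ge1/2)\le e^{-n/8}$. A maximal $1$-separated subset of $u(\mathcal X)$ therefore has at least $e^{n/8}$ points. Sudakov's minoration gives $\mathbb E\max_x\langle g,u(x)\rangle\ge c\sqrt n$. ∎

### A.2 Proof of Lemma 2 (Chained Learner)

Let $Z$ contain one representative of each cell of $\mathcal P_J$. Write $[z]_i$ for the cell of $\mathcal P_i$ containing $z$, and put $\eta_i=\sqrt{3L_i/(8r_iT)}$.

A *plan* consists of a strictly positive distribution $p$ on $Z$ and strictly positive distributions $Q_i(\cdot\mid x,b)$ on $\mathcal P_i$, for $x\in Z$, $b\in\{\pm1\}$ and $0\le i\le J$. Given distributions $q_i$ on $\mathcal P_i$, define
$$G(p,Q;z,f)=\mathbb E\Bigg[f(x)-f(z)-\sum_i\frac1{\eta_i}\Bigg(1-\sqrt{\frac{q_i([z]_i)}{Q_i([z]_i\mid x,b)}}\Bigg)\Bigg].$$
Here $x\sim p$, and $b$ is a random sign with conditional mean $f(x)$.

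We claim that some plan satisfies
$$G(p,Q;z,f)\le U:=4\sum_i\eta_ir_i+\big(1+\sqrt{2J+2}\big)\rho\quad\text{for all }z\in Z,\ \|f\|_{\mathcal H}\le1.\tag{6}$$

**Step 1: Minimax duality.** We may restrict $f$ to the finite-dimensional span of $\Phi(Z)$, so that $(z,f)$ ranges over a compact set. Parametrize plans by $p(x)$ and the products $p(x)Q_i(\cdot\mid x,b)$. Plans then form a convex set. The function $G$ is convex on it, because $(s,t)\mapsto s^{3/2}t^{-1/2}$ is convex.

By Sion's theorem, it suffices to show that $\inf_{p,Q}\mathbb E_\nu G\le U-\rho$ for every law $\nu$ of $(z,f)$.

Take $p$ to be the law of $z$, and draw $x\sim p$ independently of $(z,f)$. Take $Q_i$ to be the posterior law of $[z]_i$ given $(x,b)$. If these distributions have zeros, mix them with uniform distributions and let the mixing weight tend to zero. This does not increase the limiting value.

Put $F_i=\mathbb E[f\mid[z]_i]$ and $e_i=\mathbb E(F_i(x)-F_{-1}(x))^2$.

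**Step 2: The information terms.** For a cell $K\in\mathcal P_i$ of positive probability $\nu_K$, set
$$\beta_K(x)=\sum_b\sqrt{\mathbb P(b\mid x,K)\,\mathbb P(b\mid x)}.$$
The squared affinity $\beta_K(x)^2$ is at most one minus the squared total variation distance between these two laws. That distance is $|F_i(x)-F_{-1}(x)|/2$ on $\{[z]_i=K\}$. Bayes' rule and Cauchy–Schwarz now give
$$\mathbb E\sqrt{\frac{q_i([z]_i)}{Q_i([z]_i\mid x,b)}}=\mathbb E_x\sum_K\sqrt{q_i(K)\nu_K}\,\beta_K(x)\le\sqrt{1-e_i/4}\le1-e_i/8.\tag{7}$$

**Step 3: The regret term.** Let $D_i=F_i-F_{i-1}$ and $\Delta_i=\Phi(z)-\mathbb E[\Phi(z)\mid[z]_{i-1}]$. The cell $[z]_J$ determines $z$, and the $D_i$ are martingale differences. Hence
$$\mathbb E[f(x)-f(z)]=-\sum_i\mathbb E\langle D_i,\Delta_i\rangle,\qquad \mathbb E D_i(x)^2\le e_i,\qquad\sum_i\mathbb E\|D_i\|^2\le1.$$

The operator $\Sigma_i=\mathbb E\Delta_i\Delta_i^\top$ satisfies $\Sigma_i\preceq\Sigma(p)$. Also $\operatorname{dist}(\Delta_i,V_i)\le\rho$, since $\Delta_i$ is an average of differences within one cell of $\mathcal P_{i-1}$. With $\lambda_i=\rho^2/r_i$, it follows that
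$$\mathbb E\|\Delta_i\|^2_{(\Sigma(p)+\lambda_iI)^{-1}}\le\operatorname{Tr}\Sigma_i(\Sigma_i+\lambda_iI)^{-1}\le r_i+\rho^2/\lambda_i=2r_i.$$
In the second inequality, we bound the operator by $I$ when taking the trace over $V_i$, and by $\Sigma_i/\lambda_i$ over $V_i^\perp$.

By Cauchy–Schwarz,
$$\mathbb E[f(x)-f(z)]\le\sum_i\sqrt{2r_i\big(e_i+\lambda_i\mathbb E\|D_i\|^2\big)}\le\sum_i\sqrt{2r_ie_i}+\rho\sqrt{2J+2}.$$
Combine this with (7) and $\sqrt{2re}-e/(8\eta)\le4\eta r$. This proves (6).

**Step 4: The learner.** Start with uniform distributions $q_{1,i}$. In round $t$, choose a plan satisfying (6) for $(q_{t,i})_i$ and play $x_t\sim p$. Draw a sign $b_t$ with mean $y_t$, and set $q_{t+1,i}=Q_i(\cdot\mid x_t,b_t)$.

For a fixed cell $K\in\mathcal P_i$, let $X_t=\sqrt{q_{t,i}(K)/q_{t+1,i}(K)}$. Let $1-\phi_t(i,K)$ be its conditional mean given the past and $\ell_t$. The product $\prod_tX_t/(1-\phi_t(i,K))$ has mean one. Also $\prod_tX_t\ge|\mathcal P_i|^{-1/2}$ by telescoping, and $1/(1-\phi)\ge e^\phi$. Therefore
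$$\mathbb E\exp\Big(\sum_t\phi_t(i,K)\Big)\le|\mathcal P_i|^{1/2}.$$
Summing over $K$ and applying Jensen's inequality gives $\mathbb E\max_K\sum_t\phi_t(i,K)\le\frac32L_i$.

Sum (6) over $t$ with $f=\ell_t$, maximize over $z$, and take expectations. The regret against $Z$ is at most $TU+\sum_i3L_i/(2\eta_i)$. Passing from $Z$ to $\mathcal X$ adds at most $\rho T$. The choice of $\eta_i$ and $2\sqrt6<5$ finish the proof. ∎

### A.3 Proof of Lemma 3 (Fixed Mean Loss)

We first show that the adversary can supply its own observation noise.

**Lemma 5 (Noise).** *Consider a game in which the adversary draws hidden variables, including a target $z$. It chooses $f_t$ as a function of these variables and $H_{t-1}$, with $\|f_t\|_{\mathcal H}\le1/2$ and $\|f_t\|_\infty\le2\varepsilon$ for some $\varepsilon\ge0$. The learner observes $f_t(x_t)$ plus independent $N(0,\sigma^2)$ noise. Suppose every learner satisfies*
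$$\mathbb E\sum_t\big(f_t(x_t)-f_t(z)\big)\ge\tfrac34\varepsilon T.$$
*Then $\overline{\mathcal R}_T\ge\varepsilon T/2$. If the $f_t$ do not depend on the history, then $\mathcal R_T^{\rm obl}\ge\varepsilon T/2$.*

*Proof.* Let $\chi_*$ have eigenvalue $\mu_*$. Put $\xi_t=\sigma\operatorname{Re}(g_t\chi_*)$, with independent complex Gaussians $g_t$ as in Section 4.3. Then $\xi_t(x)\sim N(0,\sigma^2)$ for every $x$. Use the losses
$$\ell_t=f_t+\xi_t\,\mathbf 1\{|g_t|^2\le2\log(100T)\}.$$
By (2), $\|\ell_t\|_{\mathcal H}\le1$. The truncated noise is centered and independent of $(x_t,z)$, so it contributes nothing to the expected regret against $z$.

Extend the learner arbitrarily to observations outside $[-1,1]$. The truncated and Gaussian games coincide except with probability at most $1/100$. The sum in the hypothesis lies in $[-4\varepsilon T,4\varepsilon T]$, so its expectation changes by at most $0.08\,\varepsilon T$.

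Conditioning on a suitable value of $z$ gives an adversary and a fixed comparator with the claimed regret. For the oblivious statement, condition on all of the adversary's randomness. ∎

*Proof of Lemma 3.* Draw $z$ from Haar measure and put
$$\psi_j(x)=\operatorname{Re}\sum_{\chi\in A_j}c_\chi\overline{\chi(z)}\chi(x),\qquad\varepsilon_j=\sum_{\chi\in A_j}c_\chi .$$
Then $\psi_j(z)=\varepsilon_j\ge\|\psi_j\|_\infty$. Use $f_t=-\sum_j\psi_j$, which has norm at most $1/2$ by (2).

Let $\mathbb P$ be the law of $(z,H_T)$ in the Gaussian game, and $\mathbb P_j$ its law when $\psi_j$ is omitted from the loss. Under $\mathbb P_j$ the actions are independent of $\psi_j$. Hence $\psi_j(x_t)$ has mean zero and second moment at most $\sum_{A_j}c_\chi^2$ under $\mathbb P_j$.

The chain rule gives $\mathrm{KL}(\mathbb P_j\|\mathbb P)\le1/32$, so the total variation distance is at most $1/8$. Thus $\mathbb E\psi_j(x_t)\le\varepsilon_j/4$ under $\mathbb P$. Lemma 5 applies with $\varepsilon=\sum_j\varepsilon_j$. ∎

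### A.4 Proof of Lemma 4 (Keyed Adversary)

If $h<1$, then $n/\log(6d)<\delta^{-3}$. The claim follows from Lemma 3 with $k=1$ and
$$c_\chi=\min\big\{\tfrac12\sqrt{\mu/d},\ \sigma/(4\sqrt{dT})\big\}.$$

Suppose $h\ge1$, and run Algorithm 1. Since $\mu d\le1$, we have $\kappa\le\delta^2\min\{1,dh/T\}$. Since $\|\theta_t\|\le2$, we have $\|f_t\|_\infty\le2\varepsilon$, and (2) gives $\|f_t\|_{\mathcal H}\le2\varepsilon/\sqrt{\mu d}\le1/2$. It remains to verify the regret hypothesis of Lemma 5.

**Step 1: Properties of the key.** Comparison with a constant key in (3) gives
$$I(z;Y)\le\frac h{\delta^2}\big(\log(2d)+\delta^2\big)\le\delta n.\tag{8}$$
Comparison with the key $(Y,H_{t-1})$ gives
$$\mathbb E\,S(M_Y)-\mathbb E\,S(M_t)\le\delta^2+\frac{\delta^2}h\,I(z;H_{t-1}\mid Y).\tag{9}$$
The matrix $M_Y$ has trace one, and $\Pi_YM_Y\Pi_Y\preceq M_Y$. Together with Lemma 1(a), this gives, for every fixed $x$,
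$$\operatorname{rank}(I-\Pi_Y)\le h,\qquad v_Y(x)\le1/h,\qquad\mathbb E\,v_Y(x)\le1/d.\tag{10}$$

**Step 2: The learner gains little information.** The vector $M_Y^{1/2}(M_t^{1/2})^+u$ has $\mathbb E_t$-second-moment matrix at most $M_Y$. Projection onto the unit ball multiplies it by a scalar in $[0,1]$, so $\mathbb E_t[a_ta_t^\top]\preceq M_Y$.

Given $(Y,H_{t-1})$, the action $x_t$ is independent of $z$. Conditionally on $(Y,H_{t-1},x_t)$, the variable $\alpha_t=f_t(x_t)/\sigma$ therefore has mean zero and variance at most
$$b_t:=\kappa s_tv_Y(x_t).$$
Also $|\alpha_t|\le2\delta\le1$. By (10), $b_t\le\kappa/h\le1$. The definition of $s_t$ then gives, on every trajectory,
$$\sum_tb_t\le2h,\qquad\sum_tb_t^2\le2\kappa.$$

A Gaussian channel with signal-to-noise ratio $b$ carries at most $b/2$ nats. The chain rule and (8) yield
$$I(z;H_T\mid Y)\le h,\qquad I(z;Y,H_T)\le2\delta n.\tag{11}$$

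**Step 3: The key stays hidden.** Let $\mathbb P$ be the law of $(Y,H_T)$, and $\mathbb P_0$ its law when every observation is pure noise.

Condition on $(Y,H_{t-1},x_t)$, and let $\alpha_t'$ be an independent copy of $\alpha_t$. The chi-squared divergence of the conditional law of $y_t/\sigma$ from $N(0,1)$ is
$$\mathbb E\,e^{\alpha_t\alpha_t'}-1\le\mathbb E[\alpha_t\alpha_t']+\mathbb E[(\alpha_t\alpha_t')^2]\le b_t^2 .$$
Hence $\mathrm{KL}(\mathbb P\|\mathbb P_0)\le2\kappa\le2\delta^2$. By Pinsker's inequality, the total variation distance is at most $\delta$.

Under $\mathbb P_0$ the actions are independent of $Y$. Markov's inequality and (10) give $\mathbb P_0(s_t=0)\le\kappa T/(dh)\le\delta^2$. Therefore
$$\mathbb P(s_t=0)\le2\delta.\tag{12}$$

**Step 4: The correction is small.** Projection onto the unit ball does not increase the distance to $u$. Thus
$$\mathbb E_t\|a_t-u\|^2\le\big\|\big(M_Y^{1/2}(M_t^{1/2})^+-I\big)M_t^{1/2}\big\|_F^2\le\big\|M_Y^{1/2}-M_t^{1/2}\big\|_F^2 .$$
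For the last step, the middle matrix equals $M_Y^{1/2}-M_t^{1/2}$ times the projection onto the range of $M_t$.

Let $(\lambda_i,e_i)$ and $(\lambda_j',e_j')$ be orthonormal eigensystems of $M_t$ and $M_Y$. The scalar inequality $(\sqrt s-\sqrt{s'})^2\le s\log(s/s')-s+s'$ gives
$$\big\|M_Y^{1/2}-M_t^{1/2}\big\|_F^2=\sum_{i,j}\langle e_i,e_j'\rangle^2\Big(\sqrt{\lambda_i}-\sqrt{\lambda_j'}\Big)^2\le\operatorname{Tr}M_t(\log M_t-\log M_Y).$$

We have $\mathbb E[M_t\mid Y]=M_Y$. It follows that the range of $M_t$ lies in that of $M_Y$ almost surely, and that the last expression has expectation $\mathbb ES(M_Y)-\mathbb ES(M_t)$. By (9) and (11),
$$\mathbb E\|a_t-u\|^2\le2\delta^2.\tag{13}$$

**Step 5: The target remains uncertain.** We use the variational inequality
$$\mathbb E_Q\varphi\le\mathrm{KL}(Q\|Q_0)+\log\mathbb E_{Q_0}e^\varphi,$$
with $Q_0$ the Haar measure.

Put $\bar u_t=\mathbb E_tu$. Take $Q$ to be the posterior of $z$ given $(Y,H_{t-1})$, and $\varphi=n\langle\bar u_t,u(\cdot)\rangle$. Lemma 1(a) gives $n\|\bar u_t\|^2/2\le\mathrm{KL}(Q\|Q_0)$. By (11),
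$$\mathbb E\|\bar u_t\|^2\le4\delta.\tag{14}$$

Next, let $\Pi$ be a fixed orthogonal projection of rank at most $h$, and $g$ an independent standard Gaussian vector. Lemma 1(a) gives
$$\mathbb E\,e^{n\|\Pi u\|^2/4}=\mathbb E\,e^{\sqrt{n/2}\,\langle\Pi g,u\rangle}\le\mathbb E\,e^{\|\Pi g\|^2/4}\le2^{h/2}.$$
Apply the variational inequality to the posterior given $Y$, with $\Pi=I-\Pi_Y$. By (8) and (10),
$$\mathbb E\|(I-\Pi_Y)u\|^2\le\frac4n(\delta n+h)\le8\delta.\tag{15}$$

**Step 6: The regret.** By the centering in $\theta_t$,
$$\mathbb E\langle\theta_t,u\rangle=\mathbb E\langle a_t,\Pi_Y(u-\bar u_t)\rangle=\mathbb E\|\Pi_Yu\|^2-\mathbb E\|\Pi_Y\bar u_t\|^2+\mathbb E\langle a_t-u,\Pi_Y(u-\bar u_t)\rangle .$$
Since $\mathbb E\|u-\bar u_t\|^2\le1$, (13)–(15) bound this below by $1-8\delta-4\delta-\sqrt2\,\delta\ge1-14\delta$.

Using (12) and $|\langle\theta_t,u\rangle|\le2$, we obtain $-\mathbb Ef_t(z)\ge(1-18\delta)\varepsilon\ge\frac34\varepsilon$. Step 2 gives $\mathbb Ef_t(x_t)=0$. Lemma 5 now yields $\overline{\mathcal R}_T\ge\varepsilon T/2$, which is the claimed bound. ∎

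### A.5 Proofs of the Corollaries

We use the classical Salem–Zygmund bound: on $\mathbb T$, the frequencies $0<|j|\le m$ have $W\le C\sqrt{m\log(2m)}$. Multiplying all frequencies by the same positive integer leaves $W$ unchanged.

*Proof of Corollary 1.* Characters with zero eigenvalue can be dropped from $\Lambda$. Write $x^S=\prod_{v\in S}x_v$. We have
$$\sum_{S\in\Lambda}(x^S-y^S)^2\le\sum_v\deg_\Lambda(v)(x_v-y_v)^2.$$
The Sudakov–Fernique inequality therefore gives $W(\Lambda)\le\sum_v\sqrt{\deg_\Lambda(v)}$.

Conversely, put each coordinate into a set $U$ independently with probability $1/(2q)$. Let $N_v$ count the $S\in\Lambda$ with $S\cap U=\{v\}$, so that $\mathbb EN_v\ge\deg_\Lambda(v)/(4q)$. Keep only these sets and fix $x=1$ outside $U$. This gives
$$W(\Lambda)\ge\sqrt{2/\pi}\sum_v\sqrt{N_v}\ge\sqrt{2/\pi}\sum_{v:\deg_\Lambda(v)>0}N_v/\sqrt{\deg_\Lambda(v)}.$$
Take the expectation over $U$. ∎

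*Proof of Corollary 2.* Fix $\epsilon\in(0,1)$. For each coordinate $i\le\epsilon^{-s}$, keep the frequencies $0<|j|\le m_i=\lceil(\epsilon i^{1/s})^{-p}\rceil$. The discarded mass in that coordinate is at most $Ci^{-a}m_i^{1-\beta}\le C\epsilon^2/i$. All other coordinates together have mass $O(\epsilon^2)$. Hence
$$\tau=\widetilde O(\epsilon^2),\qquad W\le C\sum_i\sqrt{m_i\log(2m_i)}=\widetilde O(\epsilon^{-p/2}+\epsilon^{-s}).$$
Theorem 1 with $\epsilon=T^{-1/(2+\max\{p,2s\})}$ gives the upper bound.

For the oblivious lower bound, apply Lemma 3 twice.

- Take one set, consisting of frequencies $1,\dots,m=\lceil T^{1/\beta}\rceil$ in the first coordinate, with $c_\chi=c\sigma/\sqrt{mT}$. The regret is at least $c\sigma T^{1-1/(2+p)}$.
- Take $k=\lceil T^{1/(a+1)}\rceil$ singletons, consisting of frequency $1$ in each of the first $k$ coordinates, with $c_\chi=c\sigma/\sqrt T$. The regret is at least $c\sigma T^{1-1/(2+2s)}$.

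For the comparisons, coordinate $i$ contributes at most $C(i^{-a}/\lambda)^{1/\beta}$ to $d_*(\lambda)$. The first coordinate contributes at least $c\lambda^{-1/\beta}$. Since $a>\beta$, we get $d_*(\lambda)\asymp\lambda^{-1/\beta}$.

Suppose (1) plus $\epsilon T$ equals $rT$, where we may assume $r$ is small. Then $\lambda d_*(\lambda)\le r^2$, which forces $d_*(\lambda)\ge cr^{-p}$. Also $\epsilon\le r$. The Varshamov–Gilbert bound on $\{0,1/2\}^k$ gives $e^{ck}$ actions at pairwise feature distance at least $ck^{-1/s}$. So the net has log-size at least $cr^{-s}$. Therefore $rT\ge c\sqrt{Tr^{-p-s}}$, which gives $r\ge cT^{-1/(2+p+s)}$. ∎

*Proof of Corollary 3.* Choose $\vartheta\in[0,1]$ with $\alpha=1-\frac{\beta-1}{2(\beta+\vartheta)}$. For $l\ge0$, put $n_l=2^{\lfloor\vartheta l\rfloor}$ and $k_l=2^l/n_l$. Assign to the indices $2^l\le j<2^{l+1}$ the frequencies
$$\{iQ_l^r:1\le i\le k_l,\ 1\le r\le n_l\},$$
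where the integer $Q_l$ exceeds $k_l$ and all earlier frequencies.

For fixed $i$ these frequencies are dissociated, so the block is an $n_l$-stack. Lemma 4 bounds $\overline{\mathcal R}_T$ below, up to logarithms, by the smaller of
$$\sqrt T\,2^{l(1+\vartheta)/2}\qquad\text{and}\qquad T\,2^{-l(\beta-1)/2}.$$

Grouping by $r$ instead shows that the block and its negatives have $W\le Cn_l\sqrt{k_l\log(2k_l)}$. Keeping blocks $0,\dots,l$ and their negatives bounds $\Gamma_T$, up to logarithms, by the sum of the same two quantities. Choose $2^l\asymp T^{1/(\beta+\vartheta)}$ to make both of order $T^\alpha$.

The nonzero eigenvalues, and hence $d_*$, do not depend on $\vartheta$. Finally, every $\Phi(x)$ has squared distance $O(m^{1-\beta})$ from the $2m$-dimensional space of the first $m$ frequencies. For any distribution $p$, the eigenvalues of $\Sigma(p)$ after the first $2m$ therefore sum to $O(m^{1-\beta})$. So the $3m$th eigenvalue is $O(m^{-\beta})$. ∎

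## Appendix B Further Discussion on Oblivious Adversaries

Zhang et al. (Appendix B.2) observe that their analysis hardly depends on whether one studies oblivious regret or adaptive pseudo-regret. The minimax rate of a particular kernel can depend on this choice, so $\overline{\mathcal R}_T$ cannot be replaced by $\mathcal R_T^{\rm obl}$ in Theorem 1. The learner below adapts the norm-estimation idea of Maiti et al. (2026).

**Proposition 1.** *Let $n$ be a sufficiently large power of $2^{10}$, and let $T=n^3$. On $\mathbb Z_n\times\{\pm1\}^n$, let*
$$\mathcal K\big((b,s),(b',s')\big)=\frac12+\frac{\mathbf 1\{b=b'\}\langle s,s'\rangle}{2n}.$$
*Then $\mu_*=1/2$ and $\overline{\mathcal R}_T\ge cT/\log T$, whereas $\mathcal R_T^{\rm obl}\le CT^{29/30}$.*

*Proof.* The $n^2$ characters $\psi(b)s_j$, with $\psi$ a character of $\mathbb Z_n$, have eigenvalue $1/(2n^2)$. For fixed $\psi$ they are dissociated. Lemma 4 gives the lower bound.

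Every admissible loss has the form $\ell_t(b,s)=c_t+\langle\theta_{t,b},s\rangle/\sqrt n$, with $\sum_b\|\theta_{t,b}\|^2\le1$. Put $\epsilon=n^{-1/10}$ and divide time into $\epsilon^{-2}$ equal epochs. Within an epoch, let $\bar\theta_b$ be the average of $\theta_{t,b}$. These averages are fixed in advance, because the adversary is oblivious.

**Exploration.** The learner keeps a list of blocks $b$, initially empty. In each epoch, its probes $(b,s)$ use $C\log T$ fresh uniform sign vectors for every block, and the $n$ rows of a Hadamard matrix for every listed block. In each round, with probability $\epsilon$, it draws a uniform probe and a uniform sign $\zeta$, plays $(b,\zeta s)$, and records $\zeta y_t$.

While the list has size $O(\epsilon^{-4}\log T)$, the number of probes is $M=O(n\epsilon^{-4}\log T)$. Importance weighting and Bernstein's inequality then estimate every probed value $\langle\bar\theta_b,s\rangle$ with error
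$$O\Big(\sqrt{nM\log T/(\epsilon^3T)}\Big)=O(\epsilon^{3/2}\log T)\le\epsilon/10.$$

At the end of the epoch, list each block that has a random probe whose estimate exceeds $\epsilon/4$ in absolute value. By the Paley–Zygmund inequality, every block with $\|\bar\theta_b\|\ge\epsilon$ is listed. By Hoeffding's inequality, every newly listed block has $\|\bar\theta_b\|\ge c\epsilon/\sqrt{\log T}$. Each epoch therefore adds $O(\epsilon^{-2}\log T)$ blocks, which maintains the bound on the list. All these events hold together with probability at least $1-1/T$.

**Exploitation.** For each block listed before the epoch, the Hadamard probes estimate $\bar\theta_b$ to Euclidean error $\epsilon/10$. Let $\hat\theta_b$ be this estimate if its norm is at least $\epsilon/5$. In all other cases set $\hat\theta_b=0$. Then $\|\hat\theta\|\le2$. Also $\|\hat\theta_b-\bar\theta_b\|\le\epsilon$, except possibly in the one epoch at whose end $b$ is first listed.

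Run projected online gradient descent across epochs on $\operatorname{conv}\{e_b\otimes s/\sqrt n\}$, starting from zero and using the gradients $\hat\theta$. In non-exploration rounds, play a random action whose vector $e_b\otimes s/\sqrt n$ has the current iterate as its mean. Zeroing a block maps this convex set into itself, so the iterates vanish on unlisted blocks.

Gradient descent has regret $O(1/\epsilon)$ across the epochs, each of length $\epsilon^2T$. Estimation errors and exploration add $O(\epsilon T)$. The comparator's exceptional epoch adds $O(\epsilon^2T)$. The total is $O(\epsilon T)=O(T^{29/30})$. ∎
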